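# The Price of Removing Exceptions from Disjunctive Logic Programs with Inheritance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the language DLP<sup><</sup> of Buccafurri, Faber and Leone, an object may override the defeasible rules that it inherits. We ask how much space this saves over a redesigned hierarchy in which all rules are strict. We consider ground knowledge bases of size $m$ with heads of bounded size. The redesign must preserve the answer sets of every object, also when further rules are added in an unrelated object.

For single inheritance of height $D$, the smallest strict redesign has worst-case size $\Theta(m\,\alpha(D))$, where $\alpha$ is the inverse Ackermann function. Such a small redesign needs multiple inheritance. If its objects may have at most $k\le m$ pairwise incomparable ancestors, the worst-case size is $m^2/k$ up to logarithmic factors.

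If the objects of the given knowledge base have at most $w$ pairwise incomparable ancestors, for a fixed $w\ge2$, the worst-case size is $m^{2-1/w}$ up to logarithmic factors. All lower bounds are unconditional, and they allow the redesign to use disjunction and negation as failure.

## 1 Introduction

A DLP<sup><</sup> knowledge base (Buccafurri, Faber and Leone 2002) distributes disjunctive rules over a hierarchy of objects. It describes many programs at once, one for each object. A rule ending in "." is defeasible and can be overridden from a more specific object. A rule ending in "!" is strict and cannot. The standard use of overriding is the following:

```
bird            { flies.  feathered. }
penguin : bird  { ¬flies. }
```

To implement the language, Buccafurri et al. replace overriding by auxiliary predicates. A designer who dislikes exceptions has another remedy, which is to change the hierarchy:

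```
anybird            { feathered! }
bird    : anybird  { flies! }
penguin : anybird  { ¬flies! }
```

Here every object obeys every rule that it inherits, and no atom has been added. Such a redesign is always possible at quadratic cost, because one can write a separate program for each object. It is not clear how much of the sharing can be kept when many exceptions cut across one another. We therefore ask: *how much larger than a given knowledge base must its best strict redesign be?* To our knowledge, this question has not been studied.

Call the *width* of a knowledge base the largest number of pairwise incomparable ancestors of one object. For ground knowledge bases of size $m$ with bounded heads, and for the notion of equivalence in Definition 1, our contributions are these:

- We show that exceptions can be removed from a single-inheritance hierarchy of height $D$ with size $O(m\,\alpha(D))$, and that this is optimal for all $2\le D\le m$ (Theorem 1). The proof rests on a circuit bound which contains both the bound for range unions (Yao 1982; Alon and Schieber 1987) and the bound for complements of sparse matrices (Kulikov et al. 2019).
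- We show that the exceptions are paid for in multiple inheritance. If a single-inheritance knowledge base is redesigned with width at most $k\le m$, the worst-case size lies between $\Omega(m^2/(k\log^2m))$ and $O(m^2\log m/k)$ (Theorem 2).
- We show that exceptions save a polynomial factor once multiple inheritance is present. For knowledge bases of fixed width $w\ge2$, the worst-case size lies between $\Omega(m^{2-1/w}/\log^{w+1}m)$ and $O(m^{2-1/w})$ (Theorem 3).

Section 2 recalls the language. Section 3 defines the problem and reduces it to questions on circuits. Sections 4 and 5 treat single and multiple inheritance. Related work is discussed in Section 6, and Section 7 concludes.

## 2 Syntax and Semantics

All rules are ground. A *literal* is an atom or a strongly negated atom, and $\neg.L$ is the complement of $L$. A rule $r$ has a nonempty disjunctive head $Head(r)$, a positive body $Body^+(r)$, and a set $Body^-(r)$ of literals under negation as failure. It is either defeasible or strict.

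A *knowledge base* $\mathcal K$ is a finite partially ordered set of objects, each holding a finite set of rules. We read $o<p$ as "$o$ inherits from $p$", and we write ${\uparrow}o=\{p\mid p\ge o\}$ and ${\downarrow}p=\{o\mid o\le p\}$. The *program* $\mathcal P_o$ consists of the objects in ${\uparrow}o$. A *link* joins an object to one of its parents, that is, to an object immediately above it.

- The *size* $\|\mathcal K\|$ is the total number of objects, links and literal occurrences.
- The *height* is the largest number of objects in a chain.
- The *width* is the largest size of an antichain contained in some ${\uparrow}o$. Width 1 means single inheritance: the hierarchy is a forest.
- $\mathcal K$ is *strict* if all its rules are strict.

An *interpretation* is a consistent set $I$ of literals. The body of $r$ is true in $I$ if $Body^+(r)\subseteq I$ and $Body^-(r)\cap I=\emptyset$. If in addition $Head(r)\cap I=\emptyset$, then $I$ *violates* $r$.

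Let $r$ be a rule of an object $p\ge o$, and let $L\in Head(r)$. In $\mathcal P_o$, the rule $r$ is *threatened on* $L$ if it is defeasible and some object $q$ with $o\le q<p$ has a rule with $\neg.L$ in its head. It is *overridden in* $I$ if its body is true in $I$ and, for every $L\in Head(r)$, it is threatened on $L$ and $\neg.L\in I$.

An interpretation $I$ is a *model* of a program $\mathcal P$ if every rule that it violates is overridden in $I$. The reduct $G_I(\mathcal P)$ contains the rule $Head(r)\leftarrow Body^+(r)$ for each $r$ that is not overridden in $I$ and has $Body^-(r)\cap I=\emptyset$. A model $I$ is an *answer set* if it is a minimal model of $G_I(\mathcal P)$, with literals read as atoms.

Throughout, the heads of the *given* knowledge base have at most $h$ literals, for a fixed $h$. Hidden constants may depend on $h$ and, in Section 5, on $w$. Logarithms are binary, $m$ is sufficiently large, and $\alpha\ge1$.

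## 3 Restructuring a Knowledge Base

Let $Q$ be a finite set of rules. We obtain $\mathcal P+Q$ from $\mathcal P$ by adding an object that holds $Q$ and is incomparable with those of $\mathcal P$, together with an empty bottom object. One may think of $Q$ as input data.

**Definition 1.** $\mathcal K'$ is a *simulation* of $\mathcal K$ if every object name $o$ of $\mathcal K$ occurs in $\mathcal K'$, and $\mathcal P_o+Q$ and $\mathcal P'_o+Q$ have the same answer sets for every such $o$ and every $Q$.

Thus $\mathcal K'$ may have new objects, a different order and arbitrary rules, but no atom of an answer set is hidden.

### 3.1 Circuits

Let $A$ be a 0/1 matrix. A *circuit* for $A$ is a directed acyclic graph with a source for each column and a sink for each row, in which source $j$ reaches sink $i$ exactly when $A[i,j]=1$. The least number of edges of such a circuit is $\mathrm{OR}(A)$. Reversing the edges shows that $\mathrm{OR}(A)=\mathrm{OR}(A^{\mathsf T})$.

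We often describe a circuit by *forming* sets. We start from singletons and take unions of sets already formed, at a *cost* of one per operand. If all rows, or all columns, of an $a\times b$ matrix $A$ can be formed at cost $c$, then $\mathrm{OR}(A)\le c+a+b$.

We use four published results.

- **(F1)** (Kulikov et al. 2019, Theorem 1, after padding to a square matrix.) An $a\times b$ matrix with $z$ zeros has $\mathrm{OR}(A)=O(a+b+z)$.
- **(F2)** (Alon and Schieber 1987, Section 2.1; see also Yao 1982.) There is a family of $O(n)$ intervals of $\{1,\dots,n\}$, containing the singletons, such that each other member is a union of two smaller members, and every interval is a union of $O(\alpha(n))$ members.
- **(F3)** (Chazelle and Rosenberg 1991, for the semigroup $(\{0,1\},\vee)$.) For every $n$, there are $n$ intervals of $\{1,\dots,n\}$ whose incidence matrix has $\mathrm{OR}(A)=\Omega(n\,\alpha(n))$.
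- **(F4)** (Nechiporuk; see Jukna and Sergeev 2013.) If $A$ has $|A|$ ones and no all-ones $a\times b$ submatrix, then $\mathrm{OR}(A)\ge|A|/(ab)$.

We also need a standard random matrix.

**Lemma 1.** Let $1\le a,b\le m$ and $u=\lceil2\log m\rceil+1$. Some $a\times b$ matrix has at least $ab/2$ ones and no all-ones $u\times u$ submatrix.

*Proof.* A uniformly random matrix has the first property with probability at least $1/2$. It lacks the second with probability at most $m^{2u}2^{-u^2}\le2^{-u}<1/2$. ∎

### 3.2 From Circuits to Strict Knowledge Bases

A rule of $\mathcal P_o$ is *firm at* $o$ unless it is threatened there on all its head literals. For a defeasible rule $r$, its *soft versions* are the rules

$$Head(r)\leftarrow Body(r),\ \mathtt{not}\ \neg.L\qquad(L\in Head(r)).$$

Let $\Pi_o$ consist of the rules firm at $o$ and the soft versions of all defeasible rules of $\mathcal P_o$, all made strict.

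**Lemma 2.** Suppose that $\mathcal K'$ is strict and that, for every object $o$ of $\mathcal K$, the set of rules of $\mathcal P'_o$ is $\Pi_o$. Then $\mathcal K'$ is a simulation of $\mathcal K$.

*Proof.* Fix $o$, $Q$ and an interpretation $M$. An interpretation that satisfies its own reduct is a model. So it suffices to show that $G_M(\mathcal P_o+Q)$ and $G_M(\mathcal P'_o+Q)$ are satisfied by the same subsets of $M$.

The rules of $Q$ contribute equally to both reducts. Let $r$ be a rule of $\mathcal P_o$. If its body is false in $M$, then whatever $r$ or its soft versions contribute is satisfied by every subset of $M$.

If its body is true, then $r$ contributes $Head(r)\leftarrow Body^+(r)$ to the first reduct exactly when $r$ is firm or $\neg.L\notin M$ for some $L\in Head(r)$. In exactly these cases, $r$ or one of its soft versions contributes the same rule to the second reduct. ∎

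It remains to deliver the firm rules economically. For a literal $L$, let $S_L$ be the set of objects that have $L$ or $\neg.L$ in some head. Let $E_L\subseteq S_L$ consist of those that have $\neg.L$ in some head. If $\|\mathcal K\|\le m$, then $\sum_L|S_L|\le2m$. Define

$$F_L(o)=\{p\in S_L\cap{\uparrow}o\mid\text{there is no }q\in E_L\text{ with }o\le q<p\}.$$

A defeasible rule $r$ of $p$ is firm at $o$ exactly when $p\in F_L(o)$ for some $L\in Head(r)$. Let $A_{\mathcal K}$ be the matrix with a row for each object $o$ and a column for each pair $(L,p)$ with $p\in S_L$, whose entry is 1 when $p\in F_L(o)$.

**Lemma 3.** If $\|\mathcal K\|\le m$, then $\mathcal K$ has a strict simulation of size $O(m+\mathrm{OR}(A_{\mathcal K}))$.

*Proof.* Turn the nodes of an optimal circuit into empty objects, each inheriting from its predecessors. Give the sink of row $o$ the name $o$.

For each defeasible rule $r$ of an object $p$, add an object holding a strict copy of $r$. Let the sources $(L,p)$ with $L\in Head(r)$ inherit from it.

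Finally, add a disjoint copy of the original hierarchy. The copy of $p$ holds the strict rules of $p$ and the soft versions of its defeasible rules, made strict. Let each $o$ inherit from its own copy. The rules inherited by $o$ are now exactly $\Pi_o$, and Lemma 2 applies. ∎

### 3.3 From Strict Knowledge Bases to Circuits

A simulation need not reuse any of the original rules. The next lemma nevertheless finds a circuit in it.

**Lemma 4.** Let $o_1,\dots,o_a$ be distinct objects of $\mathcal K$. Let $I_1,\dots,I_b$ be finite interpretations such that $I_j\cap I_{j'}$ is a model of every $\mathcal P_{o_i}$ whenever $j\ne j'$. Put $A[i,j]=1$ exactly when $I_j$ is not a model of $\mathcal P_{o_i}$.

Then the rules of any strict simulation $\mathcal K'$ can be given at most one label each, so that $A[i,j]=1$ exactly when $\mathcal P'_{o_i}$ has a rule labelled $j$. In particular, $\|\mathcal K'\|\ge\mathrm{OR}(A)$.

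*Proof.* Read a finite interpretation $I$ as a set of facts. Then $I$ is an answer set of $\mathcal P+I$ exactly when it is a model of $\mathcal P$, since the facts guarantee minimality. Hence $\mathcal P_{o_i}$ and $\mathcal P'_{o_i}$ have the same finite models.

Give the label $j$ to each rule that occurs in some $\mathcal P'_{o_i}$ and is violated by $I_j$. Since nothing is overridden in $\mathcal K'$, the stated equivalence holds. A rule violated by both $I_j$ and $I_{j'}$ is violated by $I_j\cap I_{j'}$. For $j\ne j'$ this intersection is a model of every $\mathcal P'_{o_i}$, so no rule has two labels.

To obtain a circuit, direct all links downwards. Add an edge from source $j$ to each object holding a rule labelled $j$, and an edge from $o_i$ to sink $i$. There are at most $\|\mathcal K'\|$ edges. ∎

## 4 Single Inheritance

In a forest, a *fragment* is a set ${\downarrow}p\setminus({\downarrow}q_1\cup\dots\cup{\downarrow}q_s)$, where the *holes* $q_i<p$ are pairwise incomparable. Its *weight* is $s+1$.

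**Lemma 5.** In a forest with $N$ nodes and height at most $D$, any list of fragments of total weight $W$ can be formed at cost $O((N+W)\,\alpha(D))$.

*Proof.* All subtrees ${\downarrow}v$ can be formed bottom-up at cost $O(N)$. This covers the fragments without holes. For a node $v$ and a set $Z$ of its children, put

$$B(v,Z)=\{v\}\cup\bigcup\{{\downarrow}c\mid c\text{ is a child of }v,\ c\notin Z\}.$$

For a node $c$ with parent $v$, put $side(c)=B(v,\{c\})$. A *path set* is the union of the sets $side(c)$ along a downward path of non-root nodes.

Consider a fragment with $s\ge1$ holes. The paths from $p$ to the holes make up a tree $U$ with $s$ leaves. For a non-leaf $v$ of $U$, let $Z_v$ be its set of children in $U$. The fragment is the union of the sets $B(v,Z_v)$. The nodes with $|Z_v|\ge2$ satisfy $\sum|Z_v|\le2s$. The nodes with $|Z_v|=1$ split into at most $2s$ downward paths, each of which contributes one path set. It therefore suffices to form sets $B(v,Z)$ with $\sum|Z|=O(W)$, and $O(W)$ path sets.

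*The sets $B(v,Z)$.* Add all sets $side(c)$ to those required. Suppose that $v$ has $d$ children. The sets required at $v$ are unions of the $d+1$ sets $\{v\}$ and ${\downarrow}c$. They are described by a matrix whose row for $Z$ has $|Z|\ge1$ zeros. By (F1), they cost $O(d+1+\sum|Z|)$. The total over all $v$ is $O(N+W)$.

*The path sets.* Take the family $\mathcal I$ of (F2) for $n=2D$. Number the depths from 1, choose $\sigma\in\{1,\dots,D\}$ uniformly, and let the *level* of a node be its depth plus $\sigma$. Form the path set of every downward path of non-root nodes whose interval of levels belongs to $\mathcal I$. Each of these is a set $side(c)$ or a union of two shorter ones, so it costs at most 2.

Such a path is determined by its interval and its lowest node $c$. For fixed $c$, the expected number of members of $\mathcal I$ ending at the level of $c$ is at most $|\mathcal I|/D=O(1)$. So for some $\sigma$ the total cost is $O(N)$. By (F2), every path set is a union of $O(\alpha(D))$ of the path sets just formed. ∎

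Now let $\mathcal K$ have width 1. For $p\in S_L$, the *cell* $C_L(p)$ consists of the objects $o$ for which $p$ is the least element of $S_L\cap{\uparrow}o$. It is a fragment whose holes are the maximal elements of $S_L$ strictly below $p$. For fixed $L$, the cells are disjoint, and each element of $S_L$ is a hole of at most one of them. Hence the cells of all literals have total weight at most $4m$.

The column $V_L(p)=\{o\mid p\in F_L(o)\}$ of $A_{\mathcal K}$ satisfies

$$V_L(p)=C_L(p)\ \cup\ \bigcup\{V_L(y)\mid y\text{ is a hole of }C_L(p),\ y\notin E_L\}.\tag{1}$$

Indeed, for $o\in C_L(p)$ no $q\in S_L$ satisfies $o\le q<p$. If $o\le y$ for a hole $y$, then the elements $q\in S_L$ with $o\le q<p$ are $y$ and those with $o\le q<y$.

**Theorem 1.** Let $2\le D\le m$. Every knowledge base with bounded heads, width 1, height at most $D$ and size at most $m$ has a strict simulation of size $O(m\,\alpha(D))$. For some such knowledge base, every strict simulation has size $\Omega(m\,\alpha(D))$.

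*Proof.* By Lemma 5, all cells can be formed at cost $O(m\,\alpha(D))$. By (1), all columns of $A_{\mathcal K}$ cost a further $O(m)$. Lemma 3 gives the upper bound.

For the lower bound, put $n=\min(D-1,\lfloor m/7\rfloor)$, so that $n=\Theta(D)$. Let $[x_j,y_j]$, $j\le n$, be the intervals of (F3). Take a chain $o_1>\dots>o_{n+1}$. For each $j$, put the defeasible rule $a_j\leftarrow g_j$ into $o_{x_j}$, and the rule $\neg a_j\leftarrow g_j$ into $o_{y_j+1}$. The size is at most $7n$.

Let $I_j=\{g_j,\neg a_j\}$. These sets are pairwise disjoint, and $\emptyset$ is a model of every program. The only rule that $I_j$ violates is $a_j\leftarrow g_j$. In $\mathcal P_{o_i}$, this rule is present and not overridden exactly when $x_j\le i\le y_j$. So Lemma 4 yields the matrix of (F3).

Now take $\lfloor m/(7n)\rfloor$ copies of this knowledge base, with disjoint objects and atoms. The resulting matrix is block diagonal. No edge of a circuit lies on source-to-sink paths of two different blocks, since that would create a path from one block to the other. The costs of the blocks therefore add up to $\Omega(m\,\alpha(n))=\Omega(m\,\alpha(D))$. ∎

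The simulation in Theorem 1 may have large width. This cannot be avoided.

**Theorem 2.** Let $1\le k\le m$. Every knowledge base with bounded heads, width 1 and size at most $m$ has a strict simulation of width at most $k$ and size $O(m^2\log m/k)$. For some such knowledge base of height at most 2, every strict simulation of width at most $k$ has size $\Omega(m^2/(k\log^2m))$.

*Proof. Upper bound.* List the objects in preorder. A fragment of weight $s$ is then a union of at most $s$ intervals. Build a balanced binary tree $T$ of empty objects whose leaves carry the original names in this order. A fragment of weight $s$ is the set of leaves below $O(s\log m)$ nodes of $T$. To *attach* a rule or a parent to the fragment is to give it to each of these nodes. All rules below are made strict.

Call the $k-1$ literals with the largest sets $S_L$ *heavy*, or all literals if there are fewer. Every other literal has $|S_L|\le2m/k$. Proceed as follows.

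1. Attach the strict rules of $p$, and the soft versions of its defeasible rules, to ${\downarrow}p$. The total size is $O(m\log m)$.
2. For each defeasible rule $r$ of $p$ and each non-heavy $L\in Head(r)$, attach $r$ to $V_L(p)$. This set is a fragment of weight at most $|S_L|$, so the total size is $O(m\cdot(m/k)\log m)$.
3. For each heavy $L$ and each $p\in S_L$, create an object $b_{L,p}$ holding the defeasible rules of $p$ that have $L$ in the head. Attach it as a parent to $C_L(p)$. For each hole $y\notin E_L$ of $C_L(p)$, let $b_{L,y}$ inherit from $b_{L,p}$. The total size is $O(m\log m)$.

By (1), a leaf $o$ inherits from $b_{L,p}$ exactly when $o\in V_L(p)$. Thus $o$ inherits exactly $\Pi_o$, and Lemma 2 applies. Since the cells of one literal are disjoint, the ancestors of any object are covered by one path of $T$ and one chain for each heavy literal. So the width is at most $k$.

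*Lower bound.* Let $u$ be as in Lemma 1, $\ell=4ku$ and $n=\lfloor m/(8\ell)\rfloor$. If $n=0$, the claimed bound is $O(m)$, and $m$ unrelated empty objects witness it. Otherwise take an $n\times\ell$ matrix $H$ from Lemma 1.

The knowledge base has a root with children $o_1,\dots,o_n$. The root holds the defeasible rules

$$a_j\leftarrow g_j,\ e_{j,t}\qquad(j\le\ell,\ t\le n).$$

The child $o_i$ holds $\neg a_j\leftarrow g_j$ for each $j$ with $H[i,j]=0$. The size is at most $8n\ell\le m$.

Let $I_{j,t}=\{g_j,e_{j,t},\neg a_j\}$. Two of these sets intersect in $\emptyset$ or in some $\{g_j,\neg a_j\}$, and both are models of every program. Moreover, $I_{j,t}$ fails to be a model of $\mathcal P_{o_i}$ exactly when $H[i,j]=1$. Take a strict simulation of width at most $k$, and label its rules by pairs $(j,t)$ as in Lemma 4.

Call an object $v$ of the simulation *common* if $o_i\le v$ for at least $u$ indices $i$. Fix $t$. Since $H$ has no all-ones $u\times u$ submatrix, the program of a common object contains the label $(j,t)$ for fewer than $u$ values of $j$. The common objects in ${\uparrow}o_i$ have at most $k$ minimal elements. Together they therefore supply $o_i$ with at most $ku=\ell/4$ labels $(j,t)$.

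The matrix $H$ has at least $n\ell/2$ ones. So at least $n\ell/4=nku$ of them are supplied by rules in objects that are not common. Each such rule supplies fewer than $u$ ones. Hence there are at least $nk$ rules for each $t$, and at least $n^2k=\Omega(m^2/(ku^2))$ rules in all. ∎

## 5 Multiple Inheritance

In this section, $\mathcal K$ has $N\le m$ objects and width at most $w$, where $w\ge2$ is fixed. By Dilworth's theorem, every subset of a set ${\uparrow}o$ can be partitioned into at most $w$ chains.

Two features of forests are lost. There is no preorder listing, and there is no recurrence like (1), because an exception can lie below $p$ without lying below a given child of $p$. The next two lemmas replace them.

**Lemma 6.** Let $\mu$ give the objects nonnegative weights of total $W>0$, and put $d(x,y)=\mu({\uparrow}x\mathbin{\triangle}{\uparrow}y)$. The objects can be listed so that the distances $d$ between consecutive objects sum to at most $64\,wWN^{1-1/w}$.

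*Proof.* We first show that every set $X$ of $i\ge2$ objects contains two objects at distance at most $16\,wWi^{-1/w}$. This is clear for $i=2$.

For $i\ge3$, let $\rho\ge1$ be the largest integer with $2\rho^w<i$. Then $2(2\rho)^w\ge i$, so $\rho\ge i^{1/w}/4$. Draw $\rho-1$ objects independently from the distribution $\mu/W$, and let $R$ be the set drawn. Put

$$U_x=\bigcup\{{\uparrow}p\mid p\in R\cap{\uparrow}x\}\ \subseteq\ {\uparrow}x.$$

Partition ${\uparrow}x$ into at most $w$ chains. In each chain, only the initial segment of undrawn objects can be missing from $U_x$. This segment has expected weight at most $W/\rho$. To see this, lay out the weights along $[0,W]$, starting with the chain in increasing order, and draw objects by drawing uniform points. The segment lies to the left of all the points. The least of the $\rho-1$ points, taken to be $W$ if there is none, has mean $W/\rho$.

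Hence, for some $R$, the average of $\mu({\uparrow}x\setminus U_x)$ over $x\in X$ is at most $wW/\rho$. For at least $i/2>\rho^w$ objects $x\in X$, this quantity is then at most $2wW/\rho$.

The set $U_x$ is determined by the minimal elements of $R\cap{\uparrow}x$, of which there are at most $w$. So it takes at most $(|R|+1)^w\le\rho^w$ values. Two of the objects just found therefore have $U_x=U_y$, and

$$d(x,y)\le4wW/\rho\le16\,wWi^{-1/w}.$$

To list $X$, remove $x$, list the rest inductively, and insert $x$ directly after $y$. By the triangle inequality, this adds at most $2d(x,y)$. The total is at most $32\,wW\sum_{i\le N}i^{-1/w}\le64\,wWN^{1-1/w}$. ∎

**Lemma 7.** Fix a literal $L$ with $s=|S_L|\ge1$. Any $n\le N$ of the sets $F_L(o)$ can be formed at cost $O(s\sqrt N+n)$.

*Proof.* For $x\le z$ in $S_L$, write $[x,z]=\{y\in S_L\mid x\le y\le z\}$. If $x,z\in F_L(o)$, then $[x,z]\subseteq F_L(o)$. Indeed, any $y\in[x,z]$ satisfies $y\ge o$, and any $q\in E_L$ with $o\le q<y$ would satisfy $o\le q<z$.

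In the order induced on $S_L$, the covers of $x$ are an antichain in ${\uparrow}x$, so there are at most $w$ of them. The set $[x,z]$ is the union of $\{x\}$ and the sets $[x',z]$ for the covers $x'\le z$. Thus, for fixed $z$, all sets $[x,z]$ together cost at most $(w+1)s$.

Partition each required set into at most $w$ chains. Then mark each $z\in S_L$ independently with probability $\pi=\min(1,\sqrt N/s)$, and form all sets $[x,z]$ with $z$ marked. The expected cost is at most $(w+1)s\sqrt N$.

Consider one of the chains, with least element $x$ and greatest marked element $z$. Cover it by $[x,z]$ and the singletons of its elements above $z$. If none of its elements is marked, use singletons only. All these operands are contained in the required set, and their expected number is at most $\sum_{i\ge0}(1-\pi)^i=1/\pi$.

So the required sets have a further expected cost of at most $nw/\pi\le w(n+s\sqrt N)$. Some marking attains the total expected cost or less. ∎

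**Theorem 3.** Fix $w\ge2$. Every knowledge base with bounded heads, width at most $w$ and size at most $m$ has a strict simulation of size $O(m^{2-1/w})$. For some such knowledge base of height 3, every strict simulation, of any width, has size $\Omega(m^{2-1/w}/\log^{w+1}m)$.

*Proof. Upper bound.* We may assume that $\mathcal K$ has a rule. Let $\mu(p)$ be the number of literals $L$ with $p\in S_L$, so that $W\le2m$. List the objects as in Lemma 6.

For each $L$ with $S_L\ne\emptyset$, cut the list into maximal *runs* on which $S_L\cap{\uparrow}o$ is constant. Let $n_L\le N$ be their number. Two consecutive objects $x,y$ are separated for at most $d(x,y)$ literals. Therefore

$$\sum_Ln_L\le2m+128\,w\,m^{2-1/w}.$$

The set $F_L(o)$ depends only on $S_L\cap{\uparrow}o$, so it is constant on each run. Apply Lemma 7 to each $L$, using the source $(L,p)$ as the singleton $\{p\}$. This gives one circuit node for each run, at total cost

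$$O\Big(\sum_L\big(|S_L|\sqrt N+n_L\big)\Big)=O(m^{3/2}+m^{2-1/w})=O(m^{2-1/w}).$$

The node of a run must now reach exactly the sinks in that run. Add a node for every interval of the list whose length is a power of two. The intervals of length one are the sinks, and each longer one has edges to its two halves. This takes $O(N\log N)$ edges. Every run is a union of two such intervals, possibly overlapping, so it needs two more edges. Thus $\mathrm{OR}(A_{\mathcal K})=O(m^{2-1/w})$, and Lemma 3 applies.

*Lower bound.* Let $t=\lfloor(m/(7w))^{1/w}\rfloor$ and $n=t^{w-1}$. Take $u$ and a $t\times n$ matrix $H$ from Lemma 1. The knowledge base classifies individuals by $w$ independent attributes, each with $t$ values:

- The root holds the defeasible rules $a_j\leftarrow g_j$ for $j\le n$.
- For $i\le w$ and $x\le t$, a child $c_{i,x}$ of the root holds $\neg a_j\leftarrow g_j$ for each $j$ with $H[x,j]=0$.
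- For each $\bar x\in\{1,\dots,t\}^w$, an empty object $o_{\bar x}$ has the parents $c_{1,x_1},\dots,c_{w,x_w}$.

The width is $w$, and the size is at most $7wt^w\le m$. Apply Lemma 4 to the objects $o_{\bar x}$ and the disjoint interpretations $I_j=\{g_j,\neg a_j\}$. The resulting matrix is

$$A[\bar x,j]=\prod_{i\le w}H[x_i,j].$$

If column $j$ of $H$ has $d_j$ ones, then by convexity $|A|=\sum_jd_j^{\,w}\ge n(t/2)^w$. For any $u$ columns, fewer than $u$ rows of $H$ have ones in all of them. Hence $A$ has no all-ones $u^w\times u$ submatrix. By (F4),

$$\mathrm{OR}(A)\ge\frac{t^{2w-1}}{2^wu^{w+1}}=\Omega\!\left(\frac{m^{2-1/w}}{\log^{w+1}m}\right).\qquad∎$$

In particular, without a restriction on the width, no bound $O(m^{2-\varepsilon})$ with $\varepsilon>0$ holds.

## 6 Related Work

### 6.1 Translations of Logic Programs

The rewriting algorithm of Buccafurri et al. (2002) treats the program of one object, and it introduces predicates that are removed from the answer sets afterwards. We treat all objects together and hide nothing. The second difference is essential to our lower bounds: each of our hard instances has a strict version of linear size if one hidden abnormality atom is allowed for each $a_j$.

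Soft versions are the familiar encoding of defaults by an extra negative literal (Kowalski and Sadri 1990; Gelfond and Son 1997). Definition 1 adapts strong equivalence (Lifschitz, Pearce and Valverde 2001), although our lower bounds use only facts as inputs. Slota and Leite (2013) condense a sequence of updates into a single program over the same alphabet, and Shen and Zhao (2014) prove succinctness bounds for single programs. Neither is concerned with sharing among the programs of a hierarchy.

Some presentations of DLP<sup><</sup> require the body of the *overriding* rule to be true (see Eiter et al. 2002). Our lower bounds also hold under that reading, because in each hard instance the body of an exception is contained in the body of every rule that it threatens. The upper bounds are proved only for the definition in Section 2.

### 6.2 Inheritance Networks

Call a knowledge base a *network* if all its rules are facts with one literal. Theorems 1 and 3 remain true if both knowledge bases are networks and only the answer sets of the objects are compared, with no input $Q$.

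For the upper bounds, omit the soft versions. If the fact $L$ occurs in $\mathcal P_o$, then a minimal object of $S_L\cap{\uparrow}o$ holds a firm fact $L$ or $\neg.L$, and either one makes $L\leftarrow\mathtt{not}\ \neg.L$ redundant. For the lower bounds, delete the bodies $g_j$. Each row object then has a unique answer set, which contains $a_j$ exactly when the matrix entry is 1. In a strict network, the facts $a_j$ therefore provide the labels of Lemma 4.

Methods for reorganizing class hierarchies have been proposed by Godin and Mili (1993) and Moore (1996). Listing the classes so that sets of descendants split into few intervals is a standard way to store a hierarchy (Agrawal, Borgida and Jagadish 1989; Zibin and Gil 2002).

### 6.3 Circuits and Range Searching

For a path, Lemma 5 is the classical bound on range unions. For a star, it is the Boolean case of the theorem of Kulikov et al. (2019). Our proof uses both. The preorder listing together with (F2) gives the factor $\alpha(N)$ for an arbitrary forest. Lemma 5 replaces the size $N$ by the height, and Theorem 1 shows that this dependence is optimal.

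Lemma 6 is an instance of the spanning paths with few crossings of Chazelle and Welzl (1989). Its first step can also be derived, up to constants, from the packing lemma of Haussler (1995); the chain partition permits the direct proof given above. Random marks along paths, as in Lemma 7, were used by Ullman and Yannakakis (1991).

For unrestricted circuits, the values of $\mathrm{OR}$ on an $n\times n$ matrix and on its complement can differ by a factor $n^{1-o(1)}$ (Jukna and Sergeev 2013; Sergeev 2014). This corresponds to defaults at the root of a hierarchy of unbounded width. Theorem 3 determines the exponent at every fixed width, with defaults and exceptions placed anywhere.

## 7 Conclusion

For ground DLP<sup><</sup> knowledge bases with bounded heads, we have measured what overriding saves over a strict simulation. Under single inheritance, the worst-case saving is the inverse Ackermann function of the height, provided that the simulation may use multiple inheritance freely. At fixed width $w\ge2$, it is a factor $m^{1-1/w}$ up to logarithms.

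The logarithmic gaps in Theorems 2 and 3 remain open. So does the corresponding question for rules with variables.
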